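\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\ux{{\underline{x}}}
\def\uy{{\underline{y}}}
\def\uz{{\underline{z}}}
\def\uS{{\underline{S}}}
\def\ut{{\underline{\theta}}}
\def\cC{{\mathcal C}}
\def\cL{{\mathcal L}}
\def\rank{{\rm rank}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[Non-approximability of zero loss by counting monomials]
{On non-approximability of zero loss in underparametrized ReLU networks by counting monomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof that underparametrized ReLU networks can neither attain nor approximate zero $\cL^2$ loss on generic training data, as asserted by Chen and Mu\~{n}oz Ewald \cite{CME}. It consists of one count of monomials, and uses no smoothing, gradient flow, Sard theorem or dimension theory. Genericity must include the reference outputs: for generic inputs with exact class labels, we show that the assertion is false, and prove two corrected versions.
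\end{abstract}

\maketitle

\section{Introduction and Main Results}

We revisit the main result of \cite{CME}, Theorem 1.6, according to which generic training data admit no zero loss minimizer in an underparametrized ReLU Deep Learning (DL) network. Its proof also claims that gradient descent cannot approximate zero loss. In Theorem \ref{thm-main}, we obtain both conclusions, for every underparametrized architecture, from the fact that more than $d$ vectors in a $d$-dimensional space are linearly dependent. Related work includes \cite{AM,LMQ,Ma,MT,YLW}; we compare the arguments in Section \ref{ssec-compare}.

The network has $L$ hidden layers, widths $M_0=M,M_1,\dots,M_L,M_{L+1}=Q$, and the activation $\sigma(\xi)=\max\{0,\xi\}$, applied to each component. It sends $x=x^{(0)}\in\R^M$ to $f_\ut(x)\in\R^Q$ by
\begin{equation}\label{eq-net}
	x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\leq\ell\leq L)\,,
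	\qquad
	f_\ut(x)=W_{L+1}x^{(L)}+b_{L+1}\,.
\end{equation}
Here $\ut\in\R^K$ collects the $K=\sum_{\ell=1}^{L+1}M_\ell(M_{\ell-1}+1)$ weights and biases.

The training data consist of inputs $\ux^{(0)}=(x_1^{(0)},\dots,x_N^{(0)})\in\R^{MN}$ and reference outputs $\uz=(z_1,\dots,z_N)\in\R^{QN}$. The $\cL^2$ cost is
\begin{equation}
	\cC[\ut]=\frac1{2N}\big|\ux[\ut]-\uz\big|^2\,,
	\qquad
	\ux[\ut]:=\big(f_\ut(x_1^{(0)}),\dots,f_\ut(x_N^{(0)})\big)\,,
\end{equation}
and the network is {\em underparametrized} if $K<QN$. We speak of {\em class labels}, and write $\uz=\uy_\omega$, if $z_j=y_{\omega(j)}$ for given $y_1,\dots,y_Q\in\R^Q$ and $\omega:\{1,\dots,N\}\to\{1,\dots,Q\}$.

We call a property {\em generic} if it holds outside the zero set of a nonzero real polynomial. Such a set is closed, and it is Lebesgue null by Fubini's theorem and induction on the number of variables. A generic property therefore holds on an open dense set, and almost surely for every distribution with a density.

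In \cite{CME}, genericity is described only informally, and we have to specify to which data it applies. If it applies to the input-output pairs, as in \cite{Ma}, or to the outputs alone, the assertion is true in the whole range $K<QN$. This is the statement we prove. The discussion in \cite{CME} fixes class labels and varies only the inputs. In that reading the assertion is false, and Section \ref{ssec-labels} gives a counterexample and two substitutes.

\subsection{Comparison model.}
We first consider a model whose outputs are polynomial or rational functions of its parameters. The following lemma and its proof are classical. The main theorem needs only the case $q=1$.

\begin{lemma}\label{lem-count}
Let $p_1,\dots,p_n,q$ be real polynomials in $k<n$ variables. Then there is a real polynomial $P\neq0$ such that $P(p_1/q,\dots,p_n/q)=0$ wherever $q\neq0$.
\end{lemma}

\begin{proof}
Let $d$ bound the degrees of $p_1,\dots,p_n,q$. The $(m+1)^n$ products
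\[
	p_1^{\alpha_1}\cdots p_n^{\alpha_n}\,q^{\,nm-\alpha_1-\dots-\alpha_n}\,,
	\qquad \alpha\in\{0,\dots,m\}^n\,,
\]
have degree at most $dnm$, so they lie in a space of dimension at most $(dnm+1)^k$. Since $k<n$, for large $m$ they satisfy a linear relation with coefficients $c_\alpha$, not all zero. Divide it by $q^{nm}$, and take $P(t)=\sum_\alpha c_\alpha t_1^{\alpha_1}\cdots t_n^{\alpha_n}$.
\end{proof}

\subsection{The underparametrized case.}
A {\em pattern} $S$ assigns to each hidden neuron one of the two maps $\xi\mapsto0$ and $\xi\mapsto\xi$. Using these in place of $\sigma$ in \eqref{eq-net} gives an affine map
\begin{equation}\label{eq-frozen}
	f^S_\ut(x)=A^S[\ut]\,x+c^S[\ut]
\end{equation}
whose coefficients are polynomials in $\ut$. We have $f_\ut(x)=f_\ut^S(x)$ for the pattern $S=S(\ut,x)$ which selects $\xi\mapsto\xi$ exactly where the argument of $\sigma$ is positive.

This is all that we need for the main result.

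\begin{theorem}\label{thm-main}
Assume that $K<QN$. Then, for arbitrary inputs $\ux^{(0)}$ and generic outputs $\uz$, and also for generic training data $(\ux^{(0)},\uz)$,
\begin{equation}\label{eq-inf}
	\inf_{\ut\in\R^K}\cC[\ut]>0\,.
\end{equation}
In particular, no zero loss minimizer exists, and the cost stays bounded away from zero along every orbit of gradient descent, whether or not the orbit is bounded.
\end{theorem}

\begin{proof}
Fix the inputs. For each of the finitely many tuples of patterns $\uS=(S_1,\dots,S_N)$, the vector
\[
	g_\uS(\ut):=\big(f_\ut^{S_1}(x_1^{(0)}),\dots,f_\ut^{S_N}(x_N^{(0)})\big)
\]
consists of $QN$ polynomials in $K<QN$ variables. Lemma \ref{lem-count} gives $P_\uS\neq0$ with $P_\uS\circ g_\uS=0$. For every $\ut$, the vector $\ux[\ut]$ equals one of the $g_\uS(\ut)$, so it is a zero of $P:=\prod_\uS P_\uS\neq0$. If $P(\uz)\neq0$, then $\uz$ has a distance $\delta>0$ from the closed set $\{P=0\}$, and $\cC[\ut]\geq\delta^2/(2N)$ for all $\ut$.

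For generic $(\ux^{(0)},\uz)$, apply the same argument to the polynomial maps $(\ux^{(0)},\ut)\mapsto(\ux^{(0)},g_\uS(\ut))$, which have $MN+QN$ components and $MN+K$ variables.
\end{proof}

\begin{remark}
By the theorem, \eqref{eq-inf} holds almost surely if class labels $\uy_\omega$ are perturbed by noise with a density on $\R^{QN}$, however small the noise is.

The proof applies to any activation with finitely many polynomial pieces, if a pattern selects one piece for each neuron. An example is the smoothed ramp $\sigma_\epsilon$, equal to $(\xi+\epsilon)^2/(4\epsilon)$ for $|\xi|\leq\epsilon$ and to $\sigma$ elsewhere. Its derivative is Lipschitz continuous, so that its gradient flow is well defined.
\end{remark}

\subsection{Generic inputs with class labels.}\label{ssec-labels}
The proof of the main result is complete. We now examine what happens when $\uz=\uy_\omega$ is fixed and only the inputs vary.

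\subsubsection{A counterexample}
A class label can be passed through a single neuron, so that it need not cost $Q$ parameters per input.

\begin{theorem}\label{thm-counter}
The network with hidden widths $(1,N,1,Q)$ has
\[
	K=3N+M+(Q+1)(Q+2)
\]
parameters. It is thus underparametrized for $Q\geq4$ and large $N$, for instance for $M=Q=4$ and $N\geq35$. Nevertheless, it attains zero loss for all pairwise distinct inputs and all class labels.
\end{theorem}

\begin{proof}
The five layers have $M+1$, $2N$, $N+1$, $2Q$ and $Q(Q+1)$ parameters.

We use the interpolation device of \cite{ZBHRV} twice. For $0=t_0<t_1<\dots<t_n$, the matrix $[\sigma(t_j-t_{k-1})]_{j,k=1}^n$ is triangular with positive diagonal. Hence a sum $\sum_{k=1}^n a_k\sigma(t-t_{k-1})$ can take any prescribed scalar or vector values at $t_1,\dots,t_n$.

Choose $v\in\R^M$ and $b\in\R$ so that the numbers $v^Tx_j^{(0)}+b$ are distinct and positive. Let $\phi$ be such a sum with $N$ terms and $\phi(v^Tx_j^{(0)}+b)=\omega(j)$ for all $j$. Let $\psi$ be one with $Q$ terms and $\psi(i)=y_i$ for all $i$. Then $x\mapsto\psi(\sigma(\phi(\sigma(v^Tx+b))))$ is a network of the stated widths, and it sends $x_j^{(0)}$ to $y_{\omega(j)}$.
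\end{proof}

\subsubsection{Degeneracy of zero loss minimizers}
For generic inputs, the condition $K<QN$ does exclude all zero loss minimizers of full rank, in the following sense. Let $A_j\in\R^{Q\times M}$ be the matrix $A^S[\ut]$ in \eqref{eq-frozen} for $S=S(\ut,x_j^{(0)})$. It is the Jacobi matrix of $f_\ut$ at $x_j^{(0)}$ if no argument of $\sigma$ vanishes there.

\begin{theorem}\label{thm-rank}
Fix any outputs $\uz$. For generic inputs, every zero loss minimizer satisfies
\[
	\sum_{j=1}^N\rank(A_j)\leq K\,.
\]
Hence $A_j=0$ for all but at most $K$ inputs, and if $K<QN$, there is no zero loss minimizer with $\rank(A_j)=Q$ for all $j$.
\end{theorem}

\begin{proof}
With $S_j=S(\ut,x_j^{(0)})$, zero loss means that
\[
	A^{S_j}[\ut]\,x_j^{(0)}=z_j-c^{S_j}[\ut]\,,\qquad j=1,\dots,N\,.
\]
This is a block diagonal linear system for $\ux^{(0)}$, of rank $\sum_j\rank(A_j)$. If the rank exceeds $K$, some minor $q(\ut)$ of order $K+1$ is nonzero. Cramer's rule then expresses $K+1$ coordinates of $\ux^{(0)}$ through $\ut$ and the other $MN-K-1$ coordinates. Thus all $MN$ coordinates have the form $p_i/q$, for polynomials in $MN-1$ variables which depend only on $\uz$, the patterns, and the position of the minor. For each of the finitely many choices of patterns and minor, Lemma \ref{lem-count} gives a nonzero polynomial, and $\ux^{(0)}$ is a zero of their product.
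\end{proof}

\subsubsection{Overlapping classes}
If the inputs are random and not clustered, zero loss becomes impossible once the sample is large enough for the given network.

\begin{theorem}\label{thm-overlap}
Fix the architecture, and class labels with $y_1\neq y_2$. Let the inputs of the classes $1$ and $2$ be the first $N_1$ and $N_2$ terms of two independent i.i.d.\ sequences, whose laws have densities that are positive on a common ball $B\subset\R^M$. The other inputs are arbitrary. Then, almost surely, for all sufficiently large $N_1$ and $N_2$,
\[
	\inf_{\ut\in\R^K}\cC[\ut]\geq\frac{|y_1-y_2|^2}{4N}\,.
\]
\end{theorem}

\begin{proof}
Let $R=2^{M_1+\dots+M_L}$ be the number of patterns, and let $U$ consist of the first $RM+1$ terms of the first sequence that fall in $B$. Almost surely, these exist, and any $M+1$ of them span a simplex of positive volume in $B$. Almost surely, each of these finitely many simplices then contains a term of the second sequence. Take $N_1$ and $N_2$ large enough to include all of these points.

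Let $\ut$ be arbitrary. By the pigeonhole principle, some $M+1$ points $u_0,\dots,u_M$ of $U$ have the same pattern $S$. The set $\{x\,|\,S(\ut,x)=S\}$ is convex: once the pattern of the earlier layers is fixed, the conditions for the next layer are affine inequalities in $x$. Hence $f_\ut$ is affine on the simplex spanned by the $u_i$, which contains an input $v$ of class $2$. Therefore
\[
	|f_\ut(v)-y_1|\leq a:=\max_i|f_\ut(u_i)-y_1|\,.
\]
With $b:=|f_\ut(v)-y_2|$, we get $a+b\geq|y_1-y_2|$, and $2N\cC[\ut]\geq a^2+b^2\geq\frac12|y_1-y_2|^2$.
\end{proof}

\subsection{Comparison with earlier arguments.}\label{ssec-compare}
The argument in \cite{CME} smooths $\sigma$, studies the flow induced on the outputs, and expresses the cost at a stationary point through a projection of the residual $\ux[\ut]-\uz$. It then infers that the cost is positive because the projector has nonzero rank. This inference does not exclude a vanishing residual, and Theorem \ref{thm-counter} shows that the gap cannot be closed for class labels.

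The principle that $K$ parameters cannot fit more than $K$ generic numbers is well known. The shortest rigorous proofs known to us show that the image of $\ut\mapsto\ux[\ut]$ is a null set. For $C^1$ activations, this follows from Sard's theorem; see \cite{Ma}, and also \cite{MT}. For ReLU, one uses instead that locally Lipschitz maps do not increase Hausdorff dimension; see \cite[Proposition 5.6]{YLW} for the corresponding parameter bound. Both proofs rest on a theorem of measure theory, and neither yields \eqref{eq-inf}. Indeed, the infimum vanishes on the {\em closure} of the image, a null set may be dense, and the image need not be closed \cite[Theorem 1]{LMQ}.

To control the closure, one can invoke the dimension theory of semialgebraic sets or of algebraic varieties. The closest work in this direction is that of Alexandr and Mont\'{u}far \cite{AM}, who study the Zariski closures of the images of the maps $g_\uS$ and their defining equations. Dimension bounds for two-layer networks are given in \cite{LMQ}. We claim no novelty for freezing activation patterns or for Lemma \ref{lem-count}. The simplification is that together they give non-existence and non-approximability at once, with an algebraic exceptional set, using only linear algebra and continuity.

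The convexity of activation regions, used in Theorem \ref{thm-overlap}, is also standard \cite{AM}; see \cite{LY} for a related description of separable classes by finite convex covers. Finally, the explicit zero loss minimizers of \cite{CME2,CME4} are consistent with our results. They use exact class labels, which Theorem \ref{thm-main} allows to be exceptional, and clustered inputs, to which Theorem \ref{thm-overlap} does not apply.

\end{document}
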